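# The Price of Optimizing the AUC by Error Rate Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Most classifiers are trained by minimizing a convex surrogate of the error rate, and many are then judged by the area under their ROC curve (AUC). We determine, up to constant factors and with no assumption on the data, what this practice costs. Let $L$ be the area above the ROC convex hull of the base classifiers, and let $\Lambda=\ln(1/L)$. We prove that the worst-case value of $1-\mathrm{AUC}$ for AdaBoost and RankBoost is $\Theta(L\Lambda/\ln^2\Lambda)$, whereas for logistic regression it is $\Omega(\sqrt L/\Lambda)$. Our main result is that the best guarantee attainable by any differentiable convex classification loss is $\Theta(L\sqrt\Lambda)$, and that the loss $\sqrt{1+z^2}-z$ attains it. The pairwise hinge loss guarantees $eL$. Thus, designing the objective for the AUC gains a factor of order exactly $\sqrt\Lambda$.

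## 1 Motivation

A classifier that screens patients or transactions is often used only to decide which cases to examine first, and its quality is then measured by the AUC. Its training objective, however, is usually a *pointwise* loss, that is, a convex surrogate of the error rate summed over single examples. Cortes and Mohri [4] asked how much is lost in this way. They computed the mean and variance of the AUC over all rankings with a given number of errors, and argued for algorithms designed for the AUC, such as RankBoost [5]. They closed with an observation that they left open: AdaBoost [6], which is not so designed, obtains nearly the same AUC.

Two lines of work address that observation. Rudin and Schapire [16] proved that AdaBoost with an intercept minimizes the objective of RankBoost (see also [7]). This explains why the two algorithms agree, but not why either should have a good AUC. Kotłowski et al. [12] and Agarwal [1] bounded the excess AUC loss by the square root of the excess pointwise loss. Both excesses are measured against the best of all functions, so these bounds require a nearly correct model, and they have the same form for the exponential, logistic and square losses.

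We make no assumption on the model. As in agnostic boosting [11], we compare the trained combination with its base class. The benchmark is the ROC convex hull [15], which records the best results of error rate minimization over that class at all misclassification costs. Suppose that the area above the hull is at most $L$, and let $A_\phi(L)$ be the largest possible value of $1-\mathrm{AUC}$ for a minimizer of the loss $\phi$. With $\Lambda=\ln(1/L)$, we prove that

$$A_{\exp}(L)=\Theta\!\left(\frac{L\Lambda}{\ln^2\Lambda}\right)\qquad\text{and}\qquad \inf_\phi A_\phi(L)=\Theta\big(L\sqrt\Lambda\big).$$

The standard bound on the exponential loss gives only $A_{\exp}(L)=O(\sqrt L)$. The first formula shows that AdaBoost ranks far better than that, and we show that logistic regression, least squares and support vector machines do not. The second formula, together with a linear bound for the pairwise hinge loss, measures what an objective designed for the AUC can gain.

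To our knowledge, no bounds of this kind were known. The idea of comparing all convex losses by their worst-case guarantees is due to Ben-David et al. [2], who treated the error rate. Our lower bounds build on the idea of Long and Servedio [13] that a few misclassified examples can steer a convex booster. Procedures that recalibrate their predictions during training can match the hull up to an additive error [8, 10]. Our subject is the plain minimization of a loss.

## 2 Definition and properties of the worst-case AUC

Let $P$ and $Q$ be finitely supported distributions of positive and negative examples, for instance those of a training sample. With $x\sim P$ and $x'\sim Q$ independent, the *AUC loss* of a scoring function $g$ is

$$\ell(g)=1-\mathrm{AUC}(g)=\Pr[g(x)<g(x')]+\tfrac12\Pr[g(x)=g(x')].$$

Let $V$ be the linear span of the constants and of a finite set of $\{0,1\}$-valued base classifiers. We call $(P,Q,V)$ a *task*. A function $h$ with values in $[0,1]$ is a randomized classifier, with false positive rate $\mathrm{FP}(h)=E_Q[h]$ and false negative rate $\mathrm{FN}(h)=E_P[1-h]$. Define

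$$\nu(u)=\min\{\mathrm{FN}(h): h\in V,\ 0\le h\le1,\ \mathrm{FP}(h)\le u\},\qquad L^*=\int_0^1\nu(u)\,du.$$

Then $L^*$ is at most the area above the ROC convex hull of the base classifiers. Also, $L^*\le\ell(f)$ for every $f$ whose threshold classifiers all lie in $V$. With stumps as base classifiers, $f$ can be any feature. With trees of a given size, it can be any ranking tree of that size.

A *pointwise loss* is a pair $\phi=(\phi_+,\phi_-)$ of nonnegative, convex, differentiable functions on $\mathbb R$ with $\phi_\pm'(0)<0$. Its objective is

$$R_\phi(g)=E_P[\phi_+(g)]+E_Q[\phi_-(-g)].$$

Class proportions and class weights are absorbed in $\phi_\pm$. When a single function is named, it is used for both classes. We define $A_\phi(L)$ as the supremum of $\ell(g)$ over all tasks with $L^*\le L$ and all minimizers $g$ of $R_\phi$ over $V$. Throughout, $L$ is below a small absolute constant, $\Lambda=\ln(1/L)$, and the symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

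Let $I\ni0$ be the open interval on which $\phi_+'(z)$ and $\phi_-'(-z)$ are both negative. For $z\in I$, put

$$a(z)=\frac{-1}{\phi_+'(z)},\qquad b(z)=\frac{-1}{\phi_-'(-z)},\qquad s=\sqrt{ab},\qquad \theta=\tfrac12\ln\frac ab.$$

These functions are continuous, $a$ is nondecreasing, and $b$ is nonincreasing. Since $\phi_\pm\ge0$, the function $a$ tends to infinity at the right end of $I$, and $b$ does so at the left end. Thus $\theta$ is nondecreasing and maps $I$ onto $\mathbb R$. By convexity, a function $g\in V$ with values in $I$ minimizes $R_\phi$ if and only if

$$E_P[h/a(g)]=E_Q[h/b(g)]\qquad\text{for all }h\in V.\tag{1}$$

Our first lemma reduces upper bounds to inequalities about two monotone functions.

**Lemma 1** *Assume that $I=\mathbb R$ and that $g$ minimizes $R_\phi$. There are nondecreasing step functions $X,Y$ on $(0,1)$ with $\int X=\int Y$ such that*

$$\ell(g)\le\Pr[g(x)\le g(x')]=N/Z\qquad\text{and}\qquad L^*\ge D/Z,$$

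*where $Z=\int a(X)\int b(Y)$ and*

$$N=\iint_{X(t)\le Y(r)}a(X(t))\,b(Y(r))\,dt\,dr,\qquad D=\iint_{t\le r}a(X(t))\,b(Y(r))\,dt\,dr.$$

*Proof.* By Eq. (1), $E_P[1/a(g)]$ and $E_Q[1/b(g)]$ have a common value $W$, and every member of $V$ has the same mean under the two distributions $\tilde P=P/(Wa(g))$ and $\tilde Q=Q/(Wb(g))$. Let $X$ and $Y$ be the quantile functions of $g$ under $\tilde P$ and $\tilde Q$. Since $g\in V$, we have $\int X=\int Y$. Moreover, $Z=W^{-2}$ and $\Pr[g(x)\le g(x')]=W^2N$.

Let $h\in V$ take values in $[0,1]$, and let $t=E_{\tilde P}[1-h]$, so that $E_{\tilde Q}[h]=1-t$. Since $a(X)$ is nondecreasing and $b(Y)$ is nonincreasing,

$$\mathrm{FN}(h)\ge\alpha(t):=W\int_0^t a(X),\qquad \mathrm{FP}(h)\ge\beta(t):=W\int_t^1 b(Y).$$

The function $\beta$ decreases strictly from 1 to 0. Thus $\mathrm{FP}(h)\le\beta(r)$ forces $t\ge r$, which shows that $\nu(\beta(r))\ge\alpha(r)$. A change of variables gives $L^*\ge\int_0^1\alpha(r)\,Wb(Y(r))\,dr=W^2D$. □

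Multiplying $a$ or $b$ by a constant changes neither $N/Z$ nor $D/Z$, so bounds derived from the lemma hold for all class weights. We will write $K=3+\ln(Z/D)\ge3$. If $N\lesssim DF(K)$ and $e^{-K}F(K)$ is decreasing, then the lemma gives

$$A_\phi(L)\lesssim L\,F(3+\Lambda).\tag{2}$$

For lower bounds, we prescribe the scores and then build a task on which they are optimal. A *cell* is a triple $(\lambda,z,z')$, with $\lambda>0$ and rational $z,z'\in I$. It stands for positive examples of mass $p=\lambda a(z)$ with score $z$, and negative examples of mass $q=\lambda b(z')$ with score $z'$. Its *cost* is $pq$, its *level* is $\frac12\ln(p/q)$, and its *surplus* is $\lambda(z-z')$. A finite family of cells is *centered* if its surpluses sum to zero.

**Lemma 2** *Let a centered family be given, with $M>\max(\sum p_i,\sum q_i)$, and let $\delta>0$. One can add two cells of zero surplus, one with $q\le\delta$ and one with $p\le\delta$, so that both total masses equal $M$. There is then a task, with $V$ spanned by stumps, in which:*

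- *cell $i$ has probability $p_i/M$ under $P$ and $q_i/M$ under $Q$;*
- *one feature $f$ lists the cells in order of increasing level;*
- *the function $g$ that gives each example its prescribed score minimizes $R_\phi$ over $V$.*

*Proof.* Take two cells with $z=z'$, one near each end of $I$. Their masses have the form $(p,\epsilon_1p)$ and $(\epsilon_2q,q)$, where $\epsilon_1,\epsilon_2$ are as small as we wish. The equations $p+\epsilon_2q=M-\sum p_i$ and $\epsilon_1p+q=M-\sum q_i$ then have a positive solution, which proves the first claim.

All the scores lie in a grid $\{c,c+\eta,\dots,c+n\eta\}$. Give each example the feature $f$ and $n$ binary features $\xi_1,\dots,\xi_n$, drawn uniformly subject to $c+\eta\sum_j\xi_j$ being its prescribed score. Then $g\in V$.

Cell $i$ contributes $\lambda_i/M$ to both $E_P[1/a(g)]$ and $E_Q[1/b(g)]$, so Eq. (1) holds for every function of $f$. It holds for $h=g$ because the family is centered. Hence it holds for $\sum_j\xi_j$ and, by symmetry, for each $\xi_j$. These functions span $V$. □

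**Lemma 3** *Consider a centered family of total cost $\Gamma$, with $\sum p_i,\sum q_i\le L^{-1/2}$, and with at most $\kappa$ levels in any unit interval. Suppose that positive examples of mass $p$ and negative examples of mass $q$ have the same score. Then*

$$A_\phi(L)\ge\frac{L\,pq}{8\kappa\Gamma+4}.$$

*Proof.* Apply Lemma 2 with $M^2=(4\kappa\Gamma+2)/L$. The tied examples give $\ell(g)\ge pq/(2M^2)$, so it remains to check that $\ell(f)\le L$. Since $f$ sorts the cells by level, $M^2\ell(f)=\frac12\sum_{i,j}\min(p_iq_j,p_jq_i)$. The two added cells contribute at most $2\delta M$. For the others, with costs $\gamma_i$ and levels $l_i$,

$$\min(p_iq_j,p_jq_i)=\sqrt{\gamma_i\gamma_j}\,e^{-|l_i-l_j|}\le\tfrac12(\gamma_i+\gamma_j)\,e^{-|l_i-l_j|},$$

and $\sum_je^{-|l_i-l_j|}\le4\kappa$. Thus $M^2\ell(f)\le2\kappa\Gamma+2\delta M$, and $\ell(f)\le L$ for small $\delta$. □

All the lower bounds obtained in this way hold for boosted stumps, with a single feature as the competitor. When $\phi_\pm$ are strictly convex, the minimizer is unique on the examples, so no better one can be selected.

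## 3 The Worst-Case AUC of AdaBoost

AdaBoost minimizes a weighted sum of $E_P[e^{-g}]$ and $E_Q[e^{g}]$, and RankBoost minimizes their product. Optimizing over the intercept shows that the minimizers coincide up to an additive constant [16]. The following result therefore applies to both algorithms, for all class proportions.

**Proposition 1** *For the exponential loss, $A_{\exp}(L)\asymp L\Lambda/\ln^2\Lambda$.*

*Proof.* Here $a(z)=e^z$ and $b(z)=e^{-z}$. For the upper bound, by Eq. (2), it suffices to show that $N\lesssim DK/\ln^2K$. Let $S=(X+Y)/2$ and $\omega=e^{(X-Y)/2}$. Then

$$e^{X(t)-Y(r)}=\omega(t)\,\omega(r)\,e^{S(t)-S(r)}.$$

For each integer $j$, let $\omega_j$ be the integral of $\omega$ over $\{j\le S<j+1\}$. Keeping in $D$ only the pairs $(t,r)$ that lie in the same such set gives $\sum_j\omega_j^2\le2eD$.

Put $S_1=\ln(\int e^X/\sqrt D)$ and $S_0=-\ln(\int e^{-Y}/\sqrt D)$. Since $\omega=e^{X-S}=e^{S-Y}$, the integral of $\omega$ over each of $\{S>S_1\}$ and $\{S<S_0\}$ is at most $\sqrt D$. The interval $[S_0,S_1]$ has length $K-3$, so it meets at most $K$ of the intervals $[j,j+1)$. By the Cauchy–Schwarz inequality,

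$$\int\omega\le2\sqrt D+\sqrt{2eKD}\le4\sqrt{KD}.\tag{3}$$

We now use $\int X=\int Y$, that is, $\int\ln\omega=0$. The negative and positive parts of $\ln\omega$ have the same integral, which is at most $\int\omega$. Hence the set $B=\{\omega<K^{-1/4}\}$ has measure

$$|B|\le16\sqrt{KD}/\ln K.$$

Let $E_j=\{j\le X<j+1\}\setminus B$. For $t,r\in E_j$, we have $e^{X(t)-Y(r)}\ge\omega(r)^2/e\ge1/(e\sqrt K)$. Thus $\sum_j|E_j|^2\le2e\sqrt K\,D$, and the sequence $\mu_j=|\{j\le X<j+1\}|$ satisfies

$$\|\mu\|_2\le|B|+\big(2e\sqrt K\,D\big)^{1/2}\lesssim\sqrt{KD}/\ln K.$$

The same bound holds for $\mu'_j=|\{j\le Y<j+1\}|$, with $\omega(t)$ in place of $\omega(r)$ in the argument. Therefore

$$N\le\sum_{i\le j}\mu_i\mu'_j\,e^{i+1-j}\lesssim\|\mu\|_2\|\mu'\|_2\lesssim DK/\ln^2K.$$

For the lower bound, let $k=\lfloor\Lambda/4\rfloor$, $w=\lceil\ln k\rceil$ and $\lambda=\sqrt k/(2w)$. Take the cells

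$$(k^{-1/2},\,j+1,\,j)\quad(0\le j<k),\qquad(\lambda,-w,0),\qquad(\lambda,0,w).$$

The first $k$ cells have total surplus $\sqrt k$, total cost $e$, and levels $j+\frac12$. Each of the last two has surplus $-\sqrt k/2$ and cost $\lambda^2e^{-w}\le1$. The family is centered, and its total masses are $O(e^k)$, hence at most $L^{-1/2}$. The last two cells place a mass $\lambda$ of each class at score 0. Lemma 3 gives $A_{\exp}(L)\gtrsim L\lambda^2\asymp L\Lambda/\ln^2\Lambda$. □

The upper bound counts ties as full errors, so it also holds for every function close enough to the minimizer. Since AdaBoost converges to the minimum [3], it holds after finitely many rounds. The lower bound shows that RankBoost does not approximate the benchmark within any constant factor.

The near-linear guarantee fails for the other standard losses.

**Proposition 2** *For the logistic loss $\ln(1+e^{-z})$, we have $A_\phi(L)\gtrsim\sqrt L/\Lambda$. For the square loss $(1-z)^2/2$, we have $A_\phi(L)\gtrsim\sqrt L$.*

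*Proof.* In the two cases, $a(z)=b(-z)$ equals $1+e^z$ and $1/(1-z)$ respectively. Choose a rational $z\in I$ with $\frac14\le e^{\theta(z)}\sqrt L\le\frac12$. Then $z\ge\frac12$, with $z\le\Lambda$ in the first case and $z<1$ in the second. The cells

$$(1,\tfrac12,0),\qquad(1/(2z),0,z),\qquad(1/s(z),z,z)$$

form a centered family of cost $O(1)$, with total masses at most $e^{\theta(z)}+O(1)\le L^{-1/2}$. The positive examples of the third cell tie with the negative examples of the second. The product of their masses is $s(z)/(2z)$, and $s(z)=b(z)e^{\theta(z)}\gtrsim L^{-1/2}$. Lemma 3 gives both bounds. □

The hinge loss of support vector machines is not differentiable, but a direct example gives the same bound. Let a single feature take three values, in decreasing order, with $(P,Q)$-probabilities $(1-2\mu,\mu^2)$, $(2\mu,\mu)$ and $(0,1-\mu-\mu^2)$. For small $\mu$, its AUC loss is at most $2\mu^2$. Every minimizer of the hinge loss gives score 1 to the first two values, and so has AUC loss at least $\mu/2$.

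## 4 The Worst-Case AUC of the Best Pointwise Loss

It is possible to improve on AdaBoost, and therefore on RankBoost, without forming pairs. The *Matsushita loss* $\sqrt{1+z^2}-z$ was studied as a classification surrogate by Nock and Nielsen [14].

**Proposition 3** *For the Matsushita loss, with any class weights, $A_\phi(L)\lesssim L\sqrt\Lambda$.*

*Proof.* Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. Here $a(z)=b(-z)=1+z^2+z\sqrt{1+z^2}$, so that

$$\max(\tfrac12,z_+^2)\le a(z)\le2(1+z_+^2).$$

Since $a,b\ge\frac12$, the quantities of Lemma 1 satisfy

$$D\ge\tfrac18,\qquad\int_0^1(1-t)X_+(t)^2\,dt\le2D,\qquad\int X_+^2\le2Z.\tag{4}$$

We draw two consequences. First, split $(0,1)$ at $1-D/Z$ and apply the Cauchy–Schwarz inequality to each part:

$$\int X_+\le\sqrt{2D\ln(Z/D)}+\sqrt{2D}\lesssim\sqrt{KD}.\tag{5}$$

Second, for $u>0$, the set $\{X>u\}$ is a final segment of $(0,1)$. By Eq. (4), its length is at most $2\sqrt D/u$. Hence, for every $y\ge0$,

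$$\int\min(X_+,y)^2=\int_0^y2u\,|\{X>u\}|\,du\le4y\sqrt D.\tag{6}$$

By symmetry, Eqs. (5) and (6) also hold with $Y_-$ in place of $X_+$. The equality $\int X=\int Y$ now controls the scores of the wrong sign:

$$\int X_-+\int Y_+=\int X_++\int Y_-\lesssim\sqrt{KD}.$$

When $X(t)\le Y(r)$, we have $X_+(t)\le Y_+(r)$, $Y_-(r)\le X_-(t)$ and $X_+(t)Y_-(r)=0$. The integrand of $N$ is then at most

$$4\big[1+\min(X_+(t),Y_+(r))^2+\min(Y_-(r),X_-(t))^2\big].$$

Integrating with Eq. (6) gives $N\le4+16\sqrt D\,(\int Y_++\int X_-)\lesssim D\sqrt K$. The result follows from Eq. (2). □

The next proposition shows that no pointwise loss does better, even if it treats the two classes differently and is chosen with knowledge of $L$.

**Proposition 4** *There are absolute constants $c_0,L_0>0$ such that $A_\phi(L)\ge c_0L\sqrt\Lambda$ for every pointwise loss $\phi$ and every $L\le L_0$.*

*Proof.* We collect a surplus from $k=\lfloor\Lambda/4\rfloor$ different levels at a bounded total cost, and then spend it on misranking examples at a single score.

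*Collecting the surplus.* Choose rationals $z_0<\dots<z_k$ in $I$ with $\theta_j=\theta(z_j)\in[j,j+\frac12]$, and let $s_j=s(z_j)$. Since $se^\theta$ is nondecreasing and $se^{-\theta}$ is nonincreasing, $|\ln(s_{j+1}/s_j)|\le\theta_{j+1}-\theta_j\le\frac32$. For $0\le j<k$, put

$$d_j=\frac{z_{j+1}-z_j}{\min(s_j,s_{j+1})},\qquad\sigma=\Big(\sum_jd_j^2\Big)^{1/2},\qquad\lambda_j=\frac{d_j}{\sigma\min(s_j,s_{j+1})}.$$

The cell $(\lambda_j,z_{j+1},z_j)$ has surplus $d_j^2/\sigma$, cost at most $e^3d_j^2/\sigma^2$, and level in $[\theta_j,\theta_{j+1}]$. Together, these cells have surplus $\sigma$ and cost at most $e^3$. By scaling down their weights, we can cancel any surplus in $[-\sigma,0)$.

It therefore suffices to find two more cells, with scores among the $z_j$, such that:

- each has cost $O(1)$;
- their total surplus lies in $[-\sigma,0)$;
- they contain tied positive and negative examples whose masses have product $\gtrsim\sqrt k$.

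Indeed, the resulting centered family has $\Gamma,\kappa=O(1)$. All its levels lie in $[0,k+1]$, so its total masses are $O(ke^k)$, hence at most $L^{-1/2}$. Lemma 3 then proves the proposition.

*Choosing where to spend it.* Let $w=\lceil\ln k\rceil$. We have $\sum_jd_j\le\sigma\sqrt k$, and there are at least $k/(8w)$ disjoint blocks of $4w$ consecutive indices. So, for some $c$,

$$\sum_{c-2w\le l<c+2w}d_l\le8w\sigma/\sqrt k.\tag{7}$$

Note also that, when $j-i\ge w$, the cost of a cell $(\lambda,z_i,z_j)$ is

$$\lambda^2s_is_je^{\theta_i-\theta_j}\le2\lambda^2s_is_j/k.\tag{8}$$

Let $u$ maximize $s_l$ over $|l-c|\le w$, and let $v$ maximize $s_l$ over $|l-u|\le w$.

*Case 1: $s_v\le k^{1/8}s_u$.* With $\lambda=k^{1/4}/s_u$, take the cells $(\lambda,z_{u-w},z_u)$ and $(\lambda,z_u,z_{u+w})$. By Eq. (8), each has cost at most 2. By Eq. (7), the absolute value of their total surplus is

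$$\lambda(z_{u+w}-z_{u-w})\le\lambda s_v\cdot8w\sigma/\sqrt k\le8wk^{-1/8}\sigma,$$

which is at most $\sigma$ for large $k$. The masses tied at $z_u$ have product $\lambda^2s_u^2=\sqrt k$.

*Case 2: $s_v>k^{1/8}s_u$.* Then $|v-c|>w$. Suppose first that $v>c+w$. Then $u>c$, so, with $i=u-w$, we have $s_l\le s_u$ for $i\le l\le u$. For each integer $t$ with $0\le t\le\frac18\ln k$, let $j_t$ be the first index $j\ge u$ with $s_j\ge e^ts_u$. Then $j_t\le v$, and $s_l\le e^ts_u$ for $i\le l<j_t$. Using $z_{l+1}-z_l\le d_ls_l$ and summing a geometric series, we obtain

$$\sum_t\frac{z_{j_t}-z_i}{s_{j_t}}\le\sum_{i\le l<v}d_l\sum_{t:\;e^ts_u\ge s_l}\frac{s_l}{e^ts_u}\le2\sum_{i\le l<v}d_l\le\frac{16w\sigma}{\sqrt k}.$$

There are at least $w/16$ values of $t$. Hence some $j=j_t$ satisfies $(z_j-z_i)/s_j\le256\sigma/\sqrt k$.

With $\lambda=\sqrt k/(256s_j)$, take the cells $(\lambda,z_i,z_j)$ and $(1/s_j,z_j,z_j)$. Their total surplus lies in $[-\sigma,0)$. The first has cost at most 1 by Eq. (8), because $j-i\ge w$ and $s_i\le s_j$. The second has cost 1. The negative examples of the first tie with the positive examples of the second, and their masses have product $\lambda s_j=\sqrt k/256$.

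If $v<c-w$, reverse the order of the indices. That is, take $i=u+w$, let $j_t$ be the last index $j\le u$ with $s_j\ge e^ts_u$, and use $z_l-z_{l-1}\le d_{l-1}s_l$. The same estimates apply to the cells $(\lambda,z_j,z_i)$ and $(1/s_j,z_j,z_j)$. Now the positive examples of the first tie with the negative examples of the second. □

Propositions 3 and 4 together give our main result:

$$\inf_\phi A_\phi(L)\asymp L\sqrt{\ln(1/L)}.$$

## 5 Comparison with a Pairwise Loss and with the Error Rate

The unbounded factor of Proposition 4 disappears for a suitable convex objective on pairs. Let $H(g)=E[(1-g(x)+g(x'))_+]$ be the pairwise hinge loss [9], and let $H^*$ be its minimum over $V$.

**Proposition 5** *Every minimizer $g$ of $H$ over $V$ satisfies $\ell(g)\le H^*\le eL^*$.*

*Proof.* The first inequality holds pair by pair. For the second, fix $\zeta\in[0,1]$. For $1\le j\le n$, let $u_j=e^{-(j-1+\zeta)}$ and let $h_j$ attain $\nu(u_j)$. Put $h_0=1$, $h_{n+1}=0$ and $F=h_1+\dots+h_n$. Then

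$$1-F(x)+F(x')=\sum_{j=0}^n\big(h_j(x')-h_{j+1}(x)\big)\le\sum_{j=0}^nh_j(x')\big(1-h_{j+1}(x)\big).$$

The right-hand side is nonnegative, so

$$H^*\le\sum_{j=0}^n\mathrm{FP}(h_j)\,\mathrm{FN}(h_{j+1})\le e\sum_{j=1}^nu_j\nu(u_j)+u_n.$$

The average of the last sum over $\zeta$ is $\int_0^ne^{-t}\nu(e^{-t})\,dt\le L^*$. Letting $n\to\infty$ completes the proof. □

| Objective | Worst-case AUC loss when $L^*\le L$ |
|---|---|
| Hinge or square loss | $\Omega(\sqrt L)$ |
| Logistic loss | $\Omega(\sqrt L/\Lambda)$ |
| AdaBoost or RankBoost | $\Theta(L\Lambda/\ln^2\Lambda)$ |
| Best pointwise loss (Matsushita) | $\Theta(L\sqrt\Lambda)$ |
| Pairwise hinge loss | at most $eL$ |

Table 1: Guarantees relative to the ROC convex hull, with $\Lambda=\ln(1/L)$.

By Proposition 5, $H^*$ is a more demanding benchmark than $L^*$. It is small whenever some weighted vote orders most pairs with a large margin. Against this benchmark, the advantage of pairs becomes quadratic. Define $B_\phi(L)$ in the same way as $A_\phi(L)$, with the condition $H^*\le L$ in place of $L^*\le L$.

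**Proposition 6** *For every pointwise loss there is $c_\phi>0$ such that $B_\phi(L)\ge c_\phi\sqrt L$ for all sufficiently small $L$. For the Matsushita loss with equal class weights, $B_\phi(L)\le4\sqrt L$.*

*Proof.* For the upper bound, let $W=E_P[1/a(g)]=E_Q[1/b(g)]$. By Eq. (1) and $a,b\ge\frac12$, every $F\in V$ satisfies

$$W^2=E\left[\frac{1-F(x)+F(x')}{a(g(x))\,b(g(x'))}\right]\le4H(F).$$

Since $a(z)=b(-z)\le1$ for $z\le0$, we get $\ell(g)\le P(g\le0)+Q(g\ge0)\le2W\le4\sqrt{H^*}$.

For the lower bound, we extend Lemma 2. Give each cell a second pair of rational scores $(y,y')$, with $\sum\lambda(y-y')=0$. On the two added cells, take $y=y'$, exceeding all other second scores by 1 on the mostly positive cell and falling below them by 1 on the other. A second group of binary features puts the resulting function $F$ in $V$, and Eq. (1) still holds by the same argument. As $\delta\to0$, the contribution of the added cells to $H(F)$ vanishes.

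Suppose that $b\ge b_0>0$ on $I$. Take the cells $(1,0,0)$ and $(1,z,z)$, with second scores $(-1,0)$ and $(1,0)$, and let $M=2a(z)$ be large. Then $\ell(g)\ge b_0/(4M)$ and, for small $\delta$, $H(F)\le5a(0)b(0)/M^2$. Choosing $M$ of order $L^{-1/2}$ proves the claim.

Otherwise, $I$ is unbounded above and $b(z)\to0$. Take the cells $(1,0,0)$, $(1,1,0)$ and $(1/z,0,z)$, with second scores $(1,0)$, $(1,0)$ and $(1,2z+1)$. For $z\ge1$, we can choose $M$ independently of $z$. Then $\ell(g)\ge a(0)b(0)/(2M^2)$, while $H(F)\le4b(z)/M$ for small $\delta$. Letting $z\to\infty$ shows that $B_\phi(L)$ does not even tend to zero. □

Finally, we turn to the error rate, for which the roles of AdaBoost and logistic regression are reversed.

**Proposition 7** *Weight the classes by their proportions, and suppose that some base classifier has error rate at most $\epsilon$. For the Matsushita and logistic losses, the sign of a minimizer has error rate at most $4\epsilon$. For the exponential loss, there are tasks with equal class proportions and arbitrarily small $\epsilon$ on which every threshold of the minimizer has error rate $\gtrsim\sqrt\epsilon/\ln(1/\epsilon)$.*

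*Proof.* Give each example the weight $\phi'(z)/\phi'(0)$, where $z$ is its score multiplied by its label in $\{-1,1\}$. For the first two losses, every weight is at most 2, and examples with $z\le0$ have weight at least 1. Let $h$ be the base classifier. Eq. (1) for $2h-1$ says that the examples on which $h$ is right have the same total weight as those on which it is wrong. The total weight is therefore at most $4\epsilon$, which proves the first claim.

For the second, let $w\ge1$ be an integer. Apply Lemma 2 with $M=10e^w$ to the cells $(1,w+1,w)$, $(\frac1{2w},-w,0)$ and $(\frac1{2w},0,w)$. The stump on $f$ that selects the cells of positive level has error rate $\sum_i\min(p_i,q_i)/(2M)$, which is at most $\epsilon=e^{-2w}$ for small $\delta$. Each class has probability at least $1/(2wM)$ at score 0. Hence every threshold of $g$ has error rate at least $1/(4wM)\gtrsim\sqrt\epsilon/\ln(1/\epsilon)$. □

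## 6 Conclusion

We determined how well the minimization of a classification loss optimizes the AUC when nothing is assumed about the data. AdaBoost comes within a factor $\Theta(\Lambda/\ln^2\Lambda)$ of the ROC convex hull of its base classifiers. In the worst case it is thus a better ranker than classifier, which gives an explanation of the observation in [4] that does not rely on a correct model. The best factor for a pointwise loss is $\Theta(\sqrt\Lambda)$, while a pairwise loss achieves a constant. The Matsushita loss attains the optimal pointwise order for both of our AUC benchmarks, and it also approximates the best base error rate within a factor of 4.

These results concern unregularized minimizers in the worst case, and we have not optimized the constants. It remains to determine how regularization and early stopping affect them.
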